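\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\renewcommand{\setminus}{\smallsetminus}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}

\begin{document}
\begin{center}
{\bf How many shapes determine the range\\ of a Markov random field?}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{quotation}\noindent
{\em Abstract.} Peres and Shields estimate the range of a Markov random
field, with no positivity assumption, by testing the Markov property on
squares. We determine how rich a fixed family of test shapes must be if
the Markov property on its members is to imply the Markov property on all
finite sets. For stationary fields on $\Z^2$ over a fixed alphabet of at
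least 512 letters, the shapes must show $\exp\Omega(\ell^2/\log\ell)$
different $\ell\times\ell$ patterns, and this order is attained. The lower
bound holds already for factors of i.i.d.\ fields. For Gibbs fields with
$3\times3$ interactions and hard constraints, the answer is
$\exp\Theta(\ell)$. Over such alphabets we also characterize how the range
can depend on the size of a square. It need not become constant, and the
Peres--Shields range estimator, as printed, is inconsistent. We give a
consistent replacement for ergodic fields.
\end{quotation}

\section{Introduction}

Let $A$ be an alphabet of $q\geq2$ letters and let $X$ be an $A$-valued
random field on $\Z^2$. Distances are taken in the maximum norm, sites at
distance 1 are {\em adjacent}, and {\em connected} refers to this
adjacency. Logarithms are to base 2. We write $\Lambda_n=[1,n]^2$ and
$\cS_\ell=[-\ell,\ell]^2$. For a finite set $\Lambda$ and $r\geq1$, let
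$\partial_r\Lambda$ be the set of sites outside $\Lambda$ within distance
$r$ of it.

The field is {\em $r$-Markov on $\Lambda$} if, given
$X(\partial_r\Lambda)$, the configuration $X(\Lambda)$ is independent of
the configuration outside $\Lambda\cup\partial_r\Lambda$. This property
persists when $r$ is increased. The field is {\em $r$-Markov} if it is
$r$-Markov on every finite set, and its {\em range} $R(X)$ is the least
such $r\geq1$, or $\infty$ if there is none. We write $R_\ell(X)$ for the
least $r\geq1$ such that $X$ is $r$-Markov on $\cS_\ell$.

When all finite configurations have positive probability, $R(X)=R_0(X)$,
and Csisz\'ar and Talata \cite{CT} estimate it from one-site conditional
probabilities. Peres and Shields \cite[Section 3.1]{PS} drop positivity by
testing squares of growing size. Accordingly they define the range to be
$\sup_\ell R_\ell(X)$, which we call the {\em square range}, and they note
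that diamonds could be treated in the same way. We ask which shapes their
method would have to test in order to find $R(X)$ itself.

Call a family $\cF$ of finite sets {\em $r$-decisive} for a class of
stationary $A$-valued fields if every field in the class that is
$r$-Markov on all members of $\cF$ is $r$-Markov. For ergodic fields, the
maximal fluctuation test over $\cF$ is a consistent test of the $r$-Markov
property exactly when $\cF$ is $r$-decisive; see Section~\ref{est-sec}.
Since many shapes can be packed into one large set, we measure a family by
the number of its $\ell\times\ell$ patterns,
$$
p_\cF(\ell)=\#\{(\Lambda+v)\cap\Lambda_\ell\colon\ \Lambda\in\cF,\ v\in\Z^2\}.
$$
This grows polynomially for squares and for diamonds, and equals
$2^{\ell^2}$ for the family of all finite sets. Our first theorem gives
the least possible order of $\log p_\cF(\ell)$, uniformly in the alphabet.
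Put
$$
\psi_q(\ell)=\ell^2\min\Bigl\{1,\frac{(\log q)^2}{\log\ell}\Bigr\}.
$$

\begin{theorem}\label{main}
For each $r\geq1$ there are positive constants $c_r,C_r,\ell_r$, not
depending on $q$, such that the following hold.
\begin{enumerate}
\item[(a)] If $q\geq512$ and $\cF$ is $r$-decisive for the factors of
i.i.d.\ fields that have range at most $r+1$, then
$\log p_\cF(\ell)\geq c_r\psi_q(\ell)$ for all $\ell\geq\ell_r$.
\item[(b)] For every $q\geq2$ there is an explicit family $\cF_r$ that is
$r$-decisive for all stationary fields and satisfies
$\log p_{\cF_r}(\ell)\leq C_r\psi_q(\ell)$ for all $\ell\geq2$.
\end{enumerate}
\end{theorem}

The fields used for (a) have range $r+1$ but are 1-Markov on every convex
set. Thus the square range can be 1 while the range is arbitrarily large.

Our second theorem concerns the squares themselves. It is stated in
\cite{PS} that $R_\ell(X)$ is eventually constant when the range is
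finite. In fact this sequence obeys just one constraint.

\begin{theorem}\label{profile}
Let $q\geq121$ and let $r_0,r_1,\ldots$ be positive integers. There is a
stationary field with $R_\ell(X)=r_\ell$ for all $\ell$ if and only if
$r_{\ell+1}\geq r_\ell-1$ for all $\ell$. The field can be taken to be a
factor of an i.i.d.\ field, with $R(X)=\sup_\ell r_\ell$.
\end{theorem}

The sequence $2,1,1,\ldots$ gives a counterexample to
\cite[Theorem 3]{PS} as printed. This is explained in
Section~\ref{est-sec}, where consistent estimators of both the range and
the square range are given. The analogue of Theorem~\ref{main} for Gibbs
fields is in Section~\ref{gibbs-sec}, and earlier work is discussed in
Section~\ref{related-sec}.

Theorem~\ref{main}(b) is proved in Section~\ref{copy-sec}, and
Theorems~\ref{main}(a) and~\ref{profile} in Section~\ref{tile-sec}. We
begin with outlines.

\bigskip

{\em Sketch of proof of Theorem~\ref{main}:} A failure of the Markov
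property is exhibited by a shape and two configurations. Cut these into
$m\times m$ blocks. There are only $q^{O(m)}$ possibilities for the rim of
a block, and the failure survives if all blocks with a given rim are
overwritten by a well-chosen one of them. For $m$ of order
$\log\ell/\log q$, an $\ell\times\ell$ piece of the new shape is described
by $O(\psi_q(\ell))$ bits. For the lower bound we scatter square tiles in
the plane, each containing two interlocking combs that display the same
random sign. The tiles are labeled so that two tiles in different
positions disagree on a connected set. The Markov property then fails only
on sets that separate the two combs, and $q$ letters allow
$2^{c\psi_q(\ell)}$ ways for the combs to interlock.

\bigskip

{\em Sketch of proof of Theorem~\ref{profile}:} We use tiles of many
sizes, and replace the combs by a square and a frame around it. A test
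square detects the common sign only if it covers the inner square while
its boundary fits inside the frame.

\section{The copying method.}\label{copy-sec}

Let $W$ be a finite set containing $\Lambda\cup\partial_r\Lambda$. For
$x\in A^W$ write $\PP(x)$ for the probability that $X(W)=x$. Given
$x,y\in A^W$, let $x'$ and $y'$ be obtained from $x$ and $y$ by exchanging
their values on $\Lambda$. We call $(\Lambda,x,y)$ a {\em witness} on $W$
if
$$
x=y\ \mbox{ on }\partial_r\Lambda
\quad\mbox{and}\quad \PP(x')\PP(y')<\PP(x)\PP(y).
$$

\begin{lemma}\label{witness}
If $X$ is $r$-Markov on $\Lambda$, there is no witness $(\Lambda,x,y)$.
If it is not, there is one on every sufficiently large $W$.
\end{lemma}

{\em Proof.} Fix the values on $\partial_r\Lambda$ and arrange the
probabilities in a matrix, with rows indexed by the values on $\Lambda$
and columns by the remaining values in $W$. Conditional independence
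within $W$ means that all $2\times2$ minors of these matrices vanish. The
minors are the numbers $\PP(x)\PP(y)-\PP(x')\PP(y')$, and their signs are
reversed by passing from $(x,y)$ to $(x',y')$. Conditional independence
within a window implies it within smaller windows, and it holds in the
whole plane exactly when it holds in all finite windows. \qed

For $m$ a power of 2, an {\em $m$-block} is a square $\Lambda_m+mv$ with
$v\in\Z^2$. We compare different $m$-blocks by translating them to
$\Lambda_m$. Let $\cF_r$ be the family of finite sets that, for every such
$m$, show at most $q^{13rm}$ different patterns on the $m$-blocks. A
square shows at most ten, so $\cF_r$ contains all squares.

\begin{prop}\label{decisive}
The family $\cF_r$ is $r$-decisive for all stationary fields.
\end{prop}

{\em Proof.} Suppose that $X$ is stationary and is $r$-Markov on all
members of $\cF_r$, but is not $r$-Markov. By Lemma~\ref{witness} and
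stationarity there is a witness $(\Lambda,x,y)$ on $W=\Lambda_M$, where
$M$ is a power of 2. We modify it until $\Lambda\in\cF_r$, which is a
contradiction.

Let $m$ be a power of 2 with $2r<m\leq M$. The {\em core} of an $m$-block
is the concentric square of side $m-2r$, and its {\em rim} is the rest of
the block. Let $W_0$ be the union of the rims in $W$. Since $X$ is
$r$-Markov on each core, removing the cores one at a time gives
\begin{equation}\label{factor}
\PP(z)=\PP(z(W_0))\prod_b\gamma(z(b)),\qquad z\in A^W.
\end{equation}
Here $b$ runs over the $m$-blocks in $W$, and $\gamma$ is the conditional
probability of the core given the rim, taken to be 0 if the rim has
probability 0. By stationarity $\gamma$ is the same function for all
blocks. Hence
\begin{equation}\label{ratio}
\frac{\PP(x')\PP(y')}{\PP(x)\PP(y)}=\rho_0\prod_b\rho(b),
\qquad
\rho(b)=\frac{\gamma(x'(b))\,\gamma(y'(b))}{\gamma(x(b))\,\gamma(y(b))},
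\end{equation}
where all denominators are positive. Define the {\em content} of a set of
sites to be the restriction to it of
$u\mapsto(1_\Lambda(u),x(u),y(u))$. Then $\rho_0$ depends only on the
content of $W_0$, and $\rho(b)$ only on the content of $b$.

Group the blocks according to the content of their rims. In each group
choose a block with the least $\rho(b)$, and copy its content to the other
blocks of the group. The result is again a witness. Indeed, the content of
$W_0$ is unchanged, so $\PP(x)\PP(y)$ stays positive by (\ref{factor}),
and the ratio (\ref{ratio}) does not increase. The remaining requirement
is that
$$
u\in\Lambda,\ v\notin\Lambda,\ |u-v|\leq r
\quad\Longrightarrow\quad v\in W\mbox{ and }x(v)=y(v).
$$
If $u$ or $v$ lies in a core, both lie in one block, whose content comes
from the old witness. Otherwise nothing has changed at $u$ or $v$. So the
requirement still holds.

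A rim has at most $4rm$ sites, so the $m$-blocks in $W$ now have at most
$(2q^2)^{4rm}\leq q^{12rm}$ different contents. Carry out this step for
$m=M,M/2,\ldots$, as long as $m>2r$. Each step replaces the content of a
block by a function of that content, so larger blocks that had equal
contents continue to have equal contents. The blocks outside $W$ add only
the empty pattern. For $m>M$ there are at most two patterns, and for
$m\leq2r$ there are at most $2^{m^2}\leq q^{2rm}$. The final set
$\Lambda$ therefore belongs to $\cF_r$. \qed

{\em Proof of Theorem~\ref{main}(b).} It remains to count patterns. We
always have $\log p_{\cF_r}(\ell)\leq\ell^2$. This suffices if
$\ell<q^{13r}$, for then $\psi_q(\ell)\geq\ell^2/(13r)$. Otherwise let $m$
be the largest power of 2 with $q^{13rm}\leq\ell$, so that
$$
\frac{\log\ell}{26r\log q}<m\leq\log\ell .
$$
An $\ell\times\ell$ pattern of a member of $\cF_r$ is specified by the
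offset of the grid of $m$-blocks, a list of $\ell$ subsets of $\Lambda_m$,
and one entry of this list for each of the at most $(3\ell/m)^2$ blocks
that meet the window. Thus
$$
\log p_{\cF_r}(\ell)\leq2\log m+\ell m^2+\frac{9\ell^2\log\ell}{m^2}
\leq C_r\frac{\ell^2(\log q)^2}{\log\ell}.
$$
Together with the trivial bound, this proves (b). \qed

\section{The tile method.}\label{tile-sec}

We now construct fields for which we know exactly where the Markov
property fails.

A {\em design} consists of a square of side at least 3, a label at each of
its sites, and a nonempty subset $Z$ of the square, called the {\em
carrier}. A {\em tile} is a translate of a design together with a sign
$\sigma=\pm1$. The letter of a tile at a site $u$ has three parts:
\begin{enumerate}
\item the label of $u$;
\item five {\em flags}, recording whether $u$ lies on the top, bottom,
left and right sides of the square, and on the diagonal through its lower
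left corner;
\item the number $\sigma1_Z(u)$.
\end{enumerate}
Ten combinations of flags occur. We also use one further letter, the {\em
blank}.

Suppose that two tiles occupy different squares $O$ and $O'$, which meet
in a rectangle $Q$. The top side of $Q$ is {\em shared} if it lies in the
top sides of both $O$ and $O'$, and similarly for the other sides. The
{\em diagonals} of $Q$ are its nonempty intersections with the lines
$i-j=\mbox{constant}$. Let $T$ be the set of sites of $Q$ at which the
flags of the two tiles differ.

\begin{lemma}\label{flags}\mbox{}
\begin{enumerate}
\item[(a)] Every site of $Q$ adjacent to $(O\cup O')\setminus Q$ lies on
an unshared side, and belongs to $T$.
\item[(b)] The set $T$ is connected and meets every row and column of $Q$.
If $O$ and $O'$ have the same size, it also meets every diagonal of $Q$.
\end{enumerate}
\end{lemma}

{\em Proof.} The set $T$ consists of the unshared sides and, if the two
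flagged diagonals lie on different lines, their parts in $Q$. Neither
square extends beyond a shared side, which gives (a).

Suppose that two opposite sides are shared, say the top and bottom. Then
$O'$ is a horizontal translate of $O$. The left and right sides of $Q$ are
unshared, and the two flagged diagonals are distinct and cross $Q$ from
left to right. Since $Q$ is taller than it is wide, each of its diagonals
meets the left or right side. This gives (b).

Otherwise some horizontal side and some vertical side are unshared. The
unshared sides then form a connected set that meets every row and column.
A flagged diagonal that meets $Q$ also meets this set, for either it
leaves $Q$, and (a) applies, or it lies in $Q$ and touches all four sides.
If the sizes are equal, no side is shared in this case, so $T$ meets every
diagonal. \qed

A collection of designs with distinct side lengths is {\em rigid} if,
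whenever two of its tiles occupy different squares that meet, the sites of
the intersection at which their letters differ form a connected set. A
finite set $\Lambda$ {\em $r$-splits} $Z$ if $Z$ avoids
$\partial_r\Lambda$ and meets both $\Lambda$ and its complement.

\begin{prop}\label{field}
For every rigid collection of designs with finitely many labels there is a
field $X$, taking values in the tile letters and the blank, such that
\begin{enumerate}
\item[(a)] $X$ is a factor of an i.i.d.\ field;
\item[(b)] for all $r\geq1$ and finite $\Lambda$, the field is $r$-Markov
on $\Lambda$ if and only if $\Lambda$ does not $r$-split any translate of
a carrier.
\end{enumerate}
\end{prop}

{\em Proof.} Two tiles {\em conflict} if their squares are at distance at
most 1. A {\em packing} is a set of tiles no two of which conflict. We
identify it with the configuration that shows these tiles and is blank
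elsewhere; this configuration determines the packing. Give a tile of side
$L$ the weight $\lambda_L=\frac14(L+1)^{-6}$. Let $\mu_n$ be the law on
packings inside $\cS_n$ that is proportional to the product of the
weights.

We obtain $X$ as a limit of the $\mu_n$ by the method of Fern\'andez,
Ferrari and Garcia \cite{FFG}. Independently for each tile, take a Poisson
process of arrivals on $\mathbb R$ with rate equal to its weight, and give
the arrivals independent exponential lifetimes of mean 1. The {\em
parents} of an arrival are the earlier arrivals, of the same or a
conflicting tile, that are still alive when it occurs. For an arrival of
side $L$, the expected sum of $(L'+1)^2$ over the sides $L'$ of its
parents is at most
$$
\sum_{L'\geq3}2(L+L'+1)^2\lambda_{L'}(L'+1)^2\leq\tfrac12(L+1)^2 .
$$
Start from the arrivals that are alive at time 0 and cover a given site.
By iteration, the expected number of lines of $k$ successive parents is
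$O(2^{-k})$. Hence these arrivals and their ancestors are a.s.\ finite in
number.

Declare, recursively, that an arrival is accepted if none of its parents
is accepted. The accepted arrivals alive at time 0 form a packing $X$,
which satisfies (a). If only the tiles inside $\cS_n$ are used, the same
rule gives a stationary, irreducible birth and death chain on packings,
reversible with respect to $\mu_n$. Its state at time 0 has law $\mu_n$,
and agrees with $X$ on any fixed window eventually a.s. Thus $\mu_n$
converges to the law of $X$.

Suppose that $\Lambda$ $r$-splits the carrier of a tile. This tile is
present with positive probability, since it can arrive without parents.
Take a window containing $\Lambda\cup\partial_r\Lambda$ and all sites
within distance 1 of the tile. Let $x$ be a configuration of positive
probability on this window that shows the tile, and let $y$ be obtained by
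reversing its sign. Each $\mu_n$ gives $x$ and $y$ equal probability, so
$\PP(y)=\PP(x)>0$. They agree on $\partial_r\Lambda$, while $x'$ shows
both signs in one tile and has probability 0. So $(\Lambda,x,y)$ is a
witness.

Conversely, suppose that $\Lambda$ $r$-splits no translate of a carrier.
Let $x$ and $y$ be packings inside $\cS_n$ that agree on
$\partial_r\Lambda$. We show that $x'$ and $y'$ are packings which
together use the same tiles as $x$ and $y$. Then
$\mu_n(x')\mu_n(y')=\mu_n(x)\mu_n(y)$, so $\mu_n$ is $r$-Markov on
$\Lambda$ by Lemma~\ref{witness}. The absence of witnesses passes to the
limit, which proves (b).

Let $D$ be the set of sites where $x$ and $y$ differ. It avoids
$\partial_1\Lambda$, so a connected subset of $D$ is either contained in
$\Lambda$ or disjoint from it. Consider a tile, on a square $O$, that
belongs to just one of the packings, say $x$. We claim that $D\cap O$ is
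nonempty, and is either contained in $\Lambda$ or disjoint from it.

If $y$ has a tile on the same square, the two tiles differ only in sign.
Then $D\cap O$ is the carrier, which avoids $\partial_r\Lambda$ and is not
$r$-split, and the claim follows. If $O$ lies inside a larger square of
$y$, then $D\cap O$ is nonempty by Lemma~\ref{flags} and connected by
rigidity. In the remaining case, the set $G\subseteq D$ of sites of $O$
that are blank in $y$ is nonempty. For each square $O'$ of $y$ that meets
$O$, the set $O\cap\partial_1O'$ is a nonempty subset of $G$. It is
connected, since otherwise $O$ would extend beyond two opposite sides of
$O'$ and beyond neither of the others, which is impossible for squares.
Paths in $O$ between sites of $G$ can be rerouted along these sets, so $G$
is connected. Each set $D\cap O\cap O'$ is connected by rigidity, and is
adjacent to $G$ by Lemma~\ref{flags}(a). Hence $D\cap O$ is connected, and
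the claim is proved.

Call the tile {\em inner} if $D\cap O\subseteq\Lambda$, and {\em outer}
otherwise. An inner tile of one packing cannot conflict with an outer tile
of the other. For if their squares meet, they have a site of $D$ in
common. If the squares are disjoint but contain adjacent sites, then each
of these two sites is blank in the other packing, so both lie in $D$ and
on the same side of $\Lambda$.

Exchanging the inner tiles of $x$ and $y$ therefore produces two packings.
This exchanges the letters on $D\cap\Lambda$ and preserves those on
$D\setminus\Lambda$. A site outside $D$ is blank in both packings, or is
covered by a common tile, or is covered by two tiles that are both inner
or both outer. In each case its letter is preserved. The two new packings
are thus $x'$ and $y'$. \qed

To verify rigidity we consider two tiles as in Lemma~\ref{flags}, and now
write $D$ for the set of sites of $Q$ where their letters differ. A site
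of $D$ is {\em anchored} if it is joined to $T$ by a path in $D$. Since
$T$ is connected, it is enough to show that all sites of $D$ are anchored.

\subsection{Interlocking combs.}

Fix $r\geq1$ and $q\geq512$, and let $\ell$ be large in terms of $r$. Put
$$
s=\min\Bigl\{\Bigl\lfloor\tfrac14\log\tfrac q{32}\Bigr\rfloor,
\Bigl\lceil\sqrt{\log2\ell}\,\Bigr\rceil\Bigr\},\qquad
t=r\Bigl\lceil\frac{\log2\ell}{s^2}\Bigr\rceil,\qquad h=st .
$$
Then $s\geq1$, $2^{sh}\geq2\ell$, and $h=O(r\log\ell)$ uniformly in $q$.
The first term in the minimum is at least $(\log q)/13$, so
\begin{equation}\label{t-bound}
t\leq r\Bigl(1+\frac{169\log2\ell}{(\log q)^2}\Bigr).
\end{equation}

Let $L$ be the largest multiple of $h$ not exceeding $\ell$. Divide
$\Lambda_L$ into {\em cells} of width $r$ and height $t$, indexed by
$(\alpha,\beta)$ with $1\leq\alpha\leq\alpha^*=L/r$ and
$1\leq\beta\leq\beta^*=L/t$. The {\em left comb} has the column $\alpha=1$
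as its spine, and has teeth formed by the cells with
$\alpha\leq\alpha^*-2$ in the rows $\beta\equiv1\pmod8$. The {\em right
comb} has spine $\alpha=\alpha^*$, and teeth formed by the cells with
$\alpha\geq3$ in the rows $\beta\equiv5\pmod8$. A cell is {\em free} if
$$
\alpha\mbox{ is odd},\quad 3\leq\alpha\leq\alpha^*-2,\quad
\beta\equiv3\!\!\pmod4,\quad \beta\leq\beta^*-2 .
$$
For large $\ell$ there are at least $\ell^2/(10rt)$ free cells. Each lies
midway between a tooth of the left comb and a tooth of the right comb.

Let $\omega$ assign each free cell to one of the combs. Add the cell to
that comb, together with the one cell that separates it from that comb's
tooth. In the following example the free cells are in lower case.
\begin{center}
\begin{minipage}{13em}
\begin{verbatim}
L L L L L L L L L . R
L . . . L . L . . . R
L . r . l . l . r . R
L . R . . . . . R . R
L . R R R R R R R R R
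L . . . R . . . . . R
L . l . r . l . l . R
L . L . . . L . L . R
L L L L L L L L L . R
\end{verbatim}
\end{minipage}
\end{center}
Each enlarged comb is connected. Cells of different combs differ by at
least 2 in some index, and $t\geq r$, so the combs are at distance at
least $r+1$. This distance is attained at the ends of the teeth. The union
$Z_\omega$ of the combs is the carrier of our design.

To define the labels, divide $\Lambda_L$ into horizontal {\em strips} of
height $h$, each containing $s$ rows of cells. Choose a sequence $w_k$,
$-\ell<k\leq\ell$, over $2^s$ symbols, in which no word of length $h$
occurs twice. Since $2^{sh}\geq2\ell$, a segment of a de Bruijn sequence
will do. The label of the site $(i,j)$ records
\begin{enumerate}
\item[(i)] whether $j$ is the lowest row of its strip, and which of the
$s$ rows of cells of the strip contains it;
\item[(ii)] the symbols $w_j$ and $w_{i-j}$;
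\item[(iii)] the $s$ bits that describe the intersection of $Z_\omega$
with column $i$ of this strip.
\end{enumerate}
Parts (i) and (iii) determine whether the site is in $Z_\omega$. The
number of letters, including the blank, is at most
$$
30\cdot2s\cdot2^{3s}+1\leq32\cdot2^{4s}\leq q .
$$

\begin{lemma}\label{rigid}
For each $\omega$, this single design is rigid.
\end{lemma}

{\em Proof.} Let $O'=O+(v_1,v_2)$. A difference in (i) or (ii) persists
along a whole row or diagonal of $Q$, so by Lemma~\ref{flags}(b) the site
where it occurs is anchored. It follows that
\begin{equation}\label{run}
\mbox{any $h$ vertically consecutive sites of $Q$ include an anchored one.}
\end{equation}
Indeed, along these sites the two tiles read words of length $h$ from
different places in $w$. They do so through $w_j$ if $v_2\neq0$, and
through $w_{i-j}$ if $v_2=0$.

Suppose that (iii) differs at $u$. It then differs on the whole vertical
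segment through $u$ that is common to the two strips containing $u$, one
from each tile. If these strips occupy the same rows, the segment has $h$
sites and (\ref{run}) applies. If not, (i) differs at the lowest site of
the segment. Either way $u$ is anchored.

Finally, suppose that $u\in D$ but the labels and flags agree at $u$. Then
$u$ lies in both carriers and the signs are opposite. Hence every site of
$Q$ in the carrier of the first tile belongs to $D$. Walk from $u$ within
its comb in that tile to the spine, and then along the whole length of the
spine. If the walk leaves $Q$, it first reaches $T$, by
Lemma~\ref{flags}(a). If it does not, it reaches an anchored site by
(\ref{run}). \qed

{\em Proof of Theorem~\ref{main}(a).} Let $X^\omega$ be the field that
Proposition~\ref{field} associates with this design. Any two sites of
$Z_\omega$ are joined within $Z_\omega$ by steps of length at most $r+1$,
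so no set $(r+1)$-splits it. On the other hand the left comb $r$-splits
it. Thus $X^\omega$ is a factor of an i.i.d.\ field and has range exactly
$r+1$.

Since $\cF$ is $r$-decisive, $X^\omega$ fails to be $r$-Markov on some
member of $\cF$. A translate $\Lambda$ of this member $r$-splits
$Z_\omega$. The two combs are connected and avoid $\partial_r\Lambda$, so
$\Lambda$ contains one and is disjoint from the other. The pattern
$\Lambda\cap\Lambda_\ell$ therefore determines $\omega$: a free cell
belongs to the left comb exactly when it is on the same side of $\Lambda$
as the site $(1,1)$. Consequently
$$
\log p_\cF(\ell)\geq\frac{\ell^2}{10rt}\geq c_r\psi_q(\ell),
$$
by (\ref{t-bound}). \qed

\begin{remark}
Some column meets the left, right, left and right combs in that order. A
set that meets every column in an interval, possibly empty, cannot contain
one comb and avoid the other. Hence $X^\omega$ is 1-Markov on all such
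sets, including all squares, rectangles, diamonds and discs.
\end{remark}

\subsection{Nested squares.}

{\em Proof of Theorem~\ref{profile}.} Suppose that $X$ is $r$-Markov on
$\cS_{\ell+1}$. Conditioning also on $X(\cS_{\ell+1}\setminus\cS_\ell)$
shows that it is $(r+1)$-Markov on $\cS_\ell$. Thus
$R_\ell\leq R_{\ell+1}+1$, and the condition is necessary.

Now assume the condition, which says that $\ell+r_\ell$ is nondecreasing.
If all $r_\ell$ equal 1, take an i.i.d.\ field. Otherwise let $K$ be the
set of $k$ such that $r_k\geq2$ and no smaller index gives the same value
of $k+r_k$. For each $k\in K$ take a design on the square $\cS_{k+r_k}$.
Its carrier is the union of the {\em inner square} $\cS_k$ and the {\em
frame} $\cS_{k+r_k}\setminus\cS_{k+r_k-1}$. The label of a site consists
of two bits, which tell whether its row and its column meet the inner
square. The side lengths are distinct, and at most
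$4\cdot10\cdot3+1=121$ letters are used.

This collection is rigid. A difference of labels persists along a row or
column of $Q$, and so is anchored. Suppose that $u\in D$ while the labels
and flags agree at $u$. Then the signs are opposite, and $u$ lies either
in both frames or in both inner squares. In the first case $u$ is on a
shared side. This side is a row or column of $Q$ contained in $D$, so $u$
is anchored. In the second case, the intersection of the inner squares is
a rectangle contained in $D$. The inner squares are different, since the
inner square of a tile determines its whole square. The rectangle is
therefore adjacent to a site that lies in just one of them. That site is
in $Q$ and the labels differ there, so again $u$ is anchored.

Let $X$ be given by Proposition~\ref{field}. A square that contains a
frame also contains its inner square. So $\cS_\ell$ $r$-splits a translate
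of the $k$-th carrier exactly when it contains the inner square and
$\cS_{\ell+r}$ lies strictly inside the frame. There is such a translate
if and only if
$$
k\leq\ell\quad\mbox{and}\quad\ell+r<k+r_k .
$$
These inequalities imply $r<r_\ell$, because $k+r_k\leq\ell+r_\ell$.
Conversely, if $1\leq r<r_\ell$, they hold for the least $k$ with
$k+r_k=\ell+r_\ell$, and this $k$ is in $K$. Hence $R_\ell(X)=r_\ell$.
Finally, the two parts of the $k$-th carrier are at distance $r_k$, so no
set $r$-splits it when $r\geq r_k$. This gives
$R(X)=\sup_\ell r_\ell$. \qed

\section{Extensions and related work.}

\subsection{Range estimators.}\label{est-sec}

We adapt the maximal fluctuation test of \cite{PS}, and its analysis, to
an arbitrary family $\cF$. The sample is $X(\Lambda_n)$. Put
$f=\lfloor\log\log n\rfloor$. For a configuration $a(V)$ on
$V\subseteq\cS_f$, let $N(a(V))$ be the number of $u$ such that
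$u+\cS_f\subseteq\Lambda_n$ and $X(u+v)=a(v)$ for all $v\in V$. Define
\begin{equation}\label{test}
\phi_r(\cF)=\max\biggl[N(a(\cS_k))-N(a(\cS_k\setminus\Lambda))\,
\frac{N(a(\Lambda\cup\partial_r\Lambda))}{N(a(\partial_r\Lambda))}\biggr].
\end{equation}
The maximum is over $k\leq f$, configurations $a(\cS_k)$, and
$\Lambda\in\cF$ with $\Lambda\cup\partial_r\Lambda\subseteq\cS_k$. Both
$0/0$ and an empty maximum are taken to be 0.

\begin{prop}\label{consistent}
Let $X$ be stationary and ergodic. If $X$ is $r$-Markov on every member of
$\cF$, then $\phi_r(\cF)\leq n^{3/2}$, eventually a.s. Otherwise
$\phi_r(\cF)>n^{3/2}$, eventually a.s.
\end{prop}

{\em Proof.} We may ignore those $a$ for which $a(\partial_r\Lambda)$ has
probability 0. Put $\pi=\PP(a(\Lambda)\,|\,a(\partial_r\Lambda))$. If $X$
is not $r$-Markov on $\Lambda\in\cF$, then
$\PP(a(\cS_k))>\pi\PP(a(\cS_k\setminus\Lambda))$ for some $k$ and $a$. By
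the ergodic theorem the corresponding bracket in (\ref{test}), divided by
$n^2$, has a positive limit a.s.

Suppose instead that $X$ is $r$-Markov on every member, and fix
$k,\Lambda,a$. With $\Delta(V)=N(a(V))-\pi N(a(V\setminus\Lambda))$, the
bracket is at most
$|\Delta(\cS_k)|+|\Delta(\Lambda\cup\partial_r\Lambda)|$. Divide the sites
$u$ into their $(2f+1)^2$ classes modulo $2f+1$. Within a class the
squares $u+\cS_f$ are disjoint. As in (\ref{factor}), given the field
outside the sets $u+\Lambda$ of one class, the configurations on these
sets are independent, each with its conditional law given its own
boundary. The contribution of the class to either $\Delta$ is then a sum
of at most $n^2$ independent centered terms in $[-1,1]$. By Hoeffding's
inequality \cite{H}, the bracket exceeds $n^{3/2}$ with probability at
most
$$
4(2f+1)^2\exp\Bigl(-\frac{n}{8(2f+1)^4}\Bigr).
$$
There are at most $(f+1)(2q)^{(2f+1)^2}=n^{o(1)}$ triples $k,\Lambda,a$,
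so the Borel--Cantelli lemma completes the proof. \qed

By Propositions~\ref{decisive} and~\ref{consistent}, every stationary
ergodic field of finite range satisfies
$$
\min\{r\geq1\colon\ \phi_r(\cF_r)\leq n^{3/2}\}=R(X),
\quad\mbox{eventually a.s.}
$$
By Theorem~\ref{main}(a), when $q\geq512$ this fails for some field as
soon as one of the $\cF_r$ is replaced by a family with
$\log p_\cF(\ell)=o(\ell^2/\log\ell)$. If every $\cF_r$ is replaced by the
family of all squares, we obtain a consistent estimator of the square
range.

\begin{remark}
The estimator $R_n^*$ of \cite[Theorem 3]{PS} is defined using only the
inner square $\cS_\ell$ with $\ell=\lfloor\log\log n\rfloor$, although the
discussion preceding it mentions a growing interval of sizes. Take the
field of Theorem~\ref{profile} for the sequence $2,1,1,\ldots$. Its range
and square range are both 2, and it is 1-Markov on $\cS_\ell$ for all
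$\ell\geq1$. The Hoeffding bound above applies equally to the
nonoverlapping counts of \cite{PS}, and gives $R_n^*\leq1$, eventually
a.s. So the small squares cannot be omitted. This does not affect the
order estimators for Markov chains in \cite{PS}.
\end{remark}

\subsection{Gibbs fields.}\label{gibbs-sec}

Fewer shapes are needed for fields given by a local interaction. Call $X$
{\em Gibbs} if there is a function $g\geq0$ of $3\times3$ patterns such
that, for every finite $V$, the conditional law of $X(V)$ given the rest
of the field is a.s.\ proportional to the product of $g$ over the
$3\times3$ squares meeting $V$. Zeros of $g$, that is, hard constraints,
are allowed. A Gibbs field has range 1 or 2.

\begin{theorem}\label{gibbs}\mbox{}
\begin{enumerate}
\item[(a)] If $q\geq84$ and $\cF$ is 1-decisive for the stationary ergodic
Gibbs fields, then $\log p_\cF(\ell)\geq\ell/2$ for all $\ell\geq5$.
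\item[(b)] For every $q$ there are a constant $C(q)$ and a family $\cG$,
1-decisive for the stationary Gibbs fields, with
$\log p_\cG(\ell)\leq C(q)\ell$ for all $\ell\geq1$.
\end{enumerate}
\end{theorem}

{\em Proof.} (a) Start with rows 1 and 5 of $\Lambda_\ell$. For each odd
$i\leq\ell$, join $(i,3)$ either to row 1 through $(i,2)$ or to row 5
through $(i,4)$. The resulting set $Z$ has two components, at distance 2.
Repeat $Z$ with horizontal period $\ell+2$ and vertical period 7, so that
different copies are at distance at least 3. Label each site by its row
modulo 7 and by the type of its column: empty, without a join, joined
downward, or joined upward. The label tells whether the site lies in a
copy of $Z$. Let the copies display independent fair signs, let other
sites display 0, and translate everything by a vector chosen uniformly
modulo the periods.

This gives a stationary ergodic field on $7\cdot4\cdot3=84$ letters. It is
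Gibbs, where $g$ is the indicator that row labels are constant along rows,
column types are constant along columns, signs appear exactly where the
labels prescribe, and no two opposite signs appear. It is not 1-Markov on
a component of $Z$, since reversing the sign of one copy gives a witness.

Suppose that $\Lambda$ 1-splits no translate of $Z$. Each row and column
that meets $\Lambda$ also meets $\partial_1\Lambda$, so
$X(\partial_1\Lambda)$ determines the labels in $\Lambda$. It also
determines the sign at every site of $\Lambda$ that is joined to
$\partial_1\Lambda$ by a path of signed sites. The other signed sites of
$\Lambda$ form whole components of copies of $Z$. The labels identify each
such component and locate its partner. As there is no splitting, the
partner either meets $\partial_1\Lambda$, where the sign can be read, or
lies in $\Lambda$. The copies that lie wholly in $\Lambda$ have
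independent fair signs given the field outside $\Lambda$. The conditional
law of $X(\Lambda)$ thus depends only on $X(\partial_1\Lambda)$, and the
field is 1-Markov on $\Lambda$.

It follows that some translate of a member of $\cF$ 1-splits $Z$. Its
pattern on $\Lambda_\ell$ determines all $\lceil\ell/2\rceil$ choices made
in forming $Z$, which proves (a).

(b) Consider arrays on rectangles with entries in
$B=\{0,1\}\times A\times A$. Two arrays on the same rectangle are {\em
equivalent} if they agree on its two outermost layers and contain each
$3\times3$ pattern equally often. An array is {\em reduced} if it is
lexicographically first in its class when read row by row. The restriction
of a reduced array to a subrectangle is reduced, since replacing it by an
earlier equivalent array would give an earlier equivalent array on the
whole rectangle.

Let $\cG$ consist of the sets on which the first coordinate of some
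reduced array equals 1. A nonempty $\ell\times\ell$ pattern of such a set
is determined by a subrectangle of $\Lambda_\ell$ and an equivalence class
of arrays on it. Hence
$$
p_\cG(\ell)\leq1+\ell^4\,|B|^{8\ell}\,(\ell^2+1)^{|B|^9}.
$$
If a Gibbs field is not 1-Markov, it has a witness $(\Lambda,x,y)$ on a
square $W$ of side at least 5. By the Gibbs property, the probability of a
configuration on $W$ depends only on its two outermost layers and its
counts of $3\times3$ patterns. Replacing $(1_\Lambda,x,y)$ by the
equivalent reduced array therefore preserves $\PP(x)$, $\PP(y)$, $\PP(x')$
and $\PP(y')$. It also preserves the conditions
$\Lambda\cup\partial_1\Lambda\subseteq W$ and $x=y$ on
$\partial_1\Lambda$, which depend only on the outermost layer and on the
$3\times3$ patterns that occur. We obtain a witness with
$\Lambda\in\cG$. \qed

\subsection{Positivity, tilings, and related constructions.}
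\label{related-sec}

For fields that give positive probability to all finite configurations, a
single site is $r$-decisive. One changes $x$ into $x'$ a site at a time,
and each ratio of probabilities involves only sites within distance $r$.
This is the setting of Csisz\'ar and Talata \cite{CT}. Thus, for $r=1$ and
a fixed alphabet of at least 512 letters, the least possible order of
$\log p_\cF(\ell)$ is at most $\log\ell$ for positive fields, is $\ell$
for Gibbs fields with hard constraints, and is $\ell^2/\log\ell$ in
general.

On finite graphs it is classical that, without positivity, the one-site
Markov property does not imply the Markov property for all sets; see
Mat\'u\v s \cite{M} and Lauritzen \cite[Section 3.2]{L}. The standard
example copies one coin onto two separated sets, and our carriers use the
same device. That example does not have to be stationary. Here a fixed
alphabet must also describe the position and shape of the two sets,
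without causing any other failure of the Markov property. This requirement
is the source of the factor $1/\log\ell$.

The closest earlier construction that we know is that of Chandgotia and
Meyerovitch \cite[Section 9]{CM}. They use square islands to obtain
stationary Markov random fields that are not given by any shift-invariant
interaction of finite range. Our tiles follow their use of islands. The
replacement of a block by a canonical one with the same boundary comes
from the theory of tilings. Durand, Levin and Shen \cite{DLS} use it to
show that a tile set that tiles the plane has a tiling with only
$2^{O(\ell)}$ different $\ell\times\ell$ patterns, and their matching
lower bound carries bits along lines, as our labels do.
Theorem~\ref{gibbs} is an analogue of their result. In
Proposition~\ref{decisive} there is no finite local rule, and the
replacement must also preserve an inequality between probabilities.

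Our lower bounds concern families of shapes fixed in advance. They do not
bound the sample size or running time of a procedure that chooses its
shapes from the data. We have not tried to minimize the numbers of
letters, and we do not know whether Theorem~\ref{main}(a) holds for binary
fields with $r=1$.

\end{document}
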